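\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\h}{\hfill$\triangle$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}

\begin{document}
\begin{center}
{\bf VARIATIONAL PRINCIPLES AND HABIT FORMATION\\ UNDER RANDOMLY CHANGING PREFERENCES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.} Bao, Mordukhovich and Soubeyran proposed extending their variational principle to decision problems in which preferences, payoffs, costs and decision sets all change. We determine exactly which changes of preferences allow behavior to settle. The agent has finitely many goals and bounded payoffs, whose predictable changes are summable. The ordering cones depend on the current payoff, on the date and on chance. They contain a common solid cone and define a transitive relation at each date, and no relation between different dates is assumed. The answers are expressed through adapted selections of normalized weights from the dual cones. First, an asymptotic variational trap can be reached by worthwhile changes in every complete quasimetric goal system with equi-semicontinuous data if and only if some selection converges. Second, all worthwhile processes converge in all systems with fixed payoffs if and only if some selection has summable predictable drift. Third, this remains true when payoffs are learned over time if and only if some selection has finite variation. The last condition is also the criterion for an agent who foresees all future preferences. For two goals whose weights adapt to fair random stimuli at the rate $n^{-a}$, the three conditions are $a>0$, $a>2/3$ and $a>1$.}

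\section{Introduction and Motivations}

We begin with the behavioral question behind this paper and with what existing variational principles say about it. We then describe our results and the earlier ideas on which they draw.

{\bf Worthwhile Changes and Variational Traps.} In the variational rationality approach \cite{as09,s09}, an agent changes position only if the advantage of the change covers the resistance to it. A {\em variational trap} is a position that can be approached by such {\em worthwhile changes} and is not worth leaving. For a single payoff, traps are supplied by the Ekeland variational principle \cite{e74}. Bao, Mordukhovich and Soubeyran \cite{bms} extended this principle to {\em goal systems}, where the payoff is a vector $p$ and alternatives are compared through a cone $K[p]$ that depends on it.

Their guiding question is what can remain fixed when everything else changes. They ask when worthwhile processes have finite length, converge, or stop in finite time. In their conclusion they propose an extension to changeable decision sets, payoffs, preferences and contexts, and they mention models in which the context follows a Markov chain.

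{\bf Variational Principles with Variable Preferences.} In \cite{bms} the mapping $K$ is the same at all dates. Its transitivity makes the cones shrink along a worthwhile process, so the initial cone controls the entire future. The later principles in \cite{best,bmst,dgst} treat other domination structures and solution concepts, but the structure is again given once and for all. The random principle of \cite{gy} has no flow of information, and the proximal models of \cite{bs} keep the objective fixed. These results do not cover an agent whose priorities move with mood, attention or circumstances. Such an agent may accept a change today and its reversal tomorrow, and pay for both.

{\bf Main Objectives and Contributions.} We let the cones $K_n[p]$ depend on the date $n$ and on chance. A {\em weight process} is a sequence of normalized vectors $w_n$ in the dual cones, chosen with the information available at date $n$. Writing $\E_n$ for the conditional expectation at that date, we prove three equivalences.
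\begin{center}\small
\begin{tabular}{p{7.6cm}|p{6cm}}
{\bf Behavior in all goal systems} & {\bf For each $p$, some weight process}\\ \hline
some worthwhile process converges to an asymptotic trap (regular systems) & converges\\[1ex]
every worthwhile process converges when payoffs are fixed & satisfies $\sum_n\|\E_nw_{n+1}-w_n\|<\infty$\\[1ex]
every worthwhile process converges when payoffs are learned & satisfies $\sum_n\|w_{n+1}-w_n\|<\infty$
\end{tabular}
\end{center}
All statements hold almost surely. The first line is Theorem~\ref{VP}, and the other two are Theorem~\ref{habit}. Under the second condition, preferences may travel an infinite distance, provided that their {\em predictable} movement is finite. If that condition fails, a divergent process exists on the half-line for every continuous pain function, however steep. The third condition is a property of individual scenarios, so learning about payoffs destabilizes exactly the same preferences as perfect foresight does (Corollary~\ref{foresight}).

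We assume finitely many goals, bounded payoffs, a common solid cone, and transitivity at each date. Our traps are stable up to a tolerance that vanishes with time. For these reasons the results do not contain the static theorem of \cite{bms}, which allows infinite-dimensional payoffs and asserts exact stability. Our conditions are necessary for good behavior in {\em all} goal systems, and a particular system may behave well without them.

{\bf Related Ideas.} The closest earlier results that we know belong to mathematical finance. There, martingales with values in random dual cones characterize suitable forms of absence of arbitrage under transaction costs \cite{jk,k99,sch}. For one risky asset in continuous time, K\"uhn and Molitor \cite{km} showed that the absence of unbounded profit with bounded risk yields a semimartingale between the bid and ask prices. The case $j=0$ of our Theorem~\ref{alt} is a counterpart of their result in any finite dimension, for an infinite sequence of dates, and scenario by scenario. Its proof follows the classical route to the Bichteler--Dellacherie theorem through Yan's theorem \cite{yan} and quasimartingales \cite{rao}; see \cite{prot}. We know of no earlier version of the case $j=1$, which concerns learning. Corollary~\ref{foresight} uses the solution \cite{blls,aggt,sel} of the convex body chasing problem of Friedman and Linial \cite{fl}.

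{\bf Organization of the Paper.} Section~2 describes the model. Section~3 contains the main results and their proofs. Section~4 applies them to recurrent contexts, reinforced attention, adaptation levels and organizations, and Section~5 concludes. The Appendix states the external results {\bf(T1)}--{\bf(T5)} used in the proofs.

\section{Goal Systems in a Changing World}

\subsection{Random Ordering Structures}

Let $(S,\F,\PP)$ be a complete probability space of {\em scenarios}. The agent's information is a filtration $(\F_n)_{n\ge0}$ generating $\F$, where $\F_0$ consists of the events of probability $0$ or $1$. We write $\E_n:=\E[\,\cdot\,|\F_n]$. A sequence is {\em adapted} if its $n$th term is $\F_n$-measurable. Relations between random objects are understood almost surely (a.s.).

Payoffs are vectors in $\R^m$ to be decreased, such as unsatisfied needs. Fix a closed, convex and pointed cone $\Theta\subset\R^m$ and a cost direction $\xi\in{\rm int}\,\Theta$. We use the norm
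\[
\|v\|:=\min\{t\ge0\mid t\xi+v\in\Theta,\ t\xi-v\in\Theta\},
\]
its dual norm $\|\cdot\|_*$, and the Euclidean norm $|\cdot|$. The set of {\em weights} is
\[
\Delta:=\{w\in\R^m\mid\la w,\xi\ra=1,\ \la w,v\ra\ge0\mbox{ for all }v\in\Theta\}.
\]
We have $\|\xi\|=1$, and $\|w\|_*=1$ for $w\in\Delta$. If $\Theta=\R^m_+$ and $\xi=(1,\ldots,1)$, then $\Delta$ is the unit simplex.

For every date $n\ge1$, payoff $p\in\R^m$ and scenario, a cone $K_n[p]$ is given. We write $p'\le_np$ if $p'\in p-K_n[p]$, and we put
\[
B_n[p]:=\{w\in\Delta\mid\la w,v\ra\ge0\mbox{ for all }v\in K_n[p]\},\qquad
\varphi_n(p,v):=\min_{w\in B_n[p]}\la w,v\ra .
\]
The following {\em standing assumptions} are in force throughout.

{\bf(H1)} Each $K_n[p]$ is a closed convex cone with $\Theta\subset K_n[p]\ne\R^m$.

{\bf(H2)} At each date and in each scenario, the relation $\le_n$ is transitive.

{\bf(H3)} The function $\varphi_n$ is $\F_n\otimes\mathcal B(\R^{2m})$-measurable.\medskip

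By (H1), the set $B_n[p]$ is a nonempty compact convex base of the dual cone. Hence
\begin{equation}\label{scal}
v-t\xi\in K_n[p]\iff t\le\varphi_n(p,v),
\end{equation}
so $\varphi_n$ is, up to sign, the scalarization of \cite{gw}. It is concave, $1$-Lipschitz and $\Theta$-nondecreasing in $v$, and $\varphi_n(p,v+t\xi)=\varphi_n(p,v)+t$.

We use transitivity only through the implication
\begin{equation}\label{mono}
p-p'\in\Theta\ \Longrightarrow\ K_n[p']\subset K_n[p],\quad B_n[p]\subset B_n[p'],\quad\varphi_n(p',\cdot)\le\varphi_n(p,\cdot).
\end{equation}
To verify it, take $v\in K_n[p']$ and $t>0$. Then $p'-tv\le_np'\le_np$, so $p-p'+tv\in K_n[p]$. Divide by $t$ and let $t\to\infty$.

\subsection{Changing Payoffs, Costs and Decision Sets}

A {\em quasimetric} $q$ has all the properties of a metric except possibly symmetry. As in \cite{bms}, $x_n\to x$ means $q(x_n,x)\to0$. The space is {\em complete} if every sequence with $\sup_{k\ge n}q(x_n,x_k)\to0$ converges.

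\begin{Definition}{\bf(goal systems).} A {\sc goal system} consists of:
\begin{itemize}
\item[\bf(i)] a standard Borel space $X$ of positions, equipped with a complete quasimetric $q$;
\item[\bf(ii)] random payoffs $f_n\colon X\to\R^m$ with $\|f_n\|\le R$ for some constant $R>0$;
\item[\bf(iii)] random resistances $c_n\colon X\times X\to[0,\infty]$ with $c_n\ge q$ and $c_n(x,x)=0$.
\end{itemize}
The functions $f_n$ and $c_n$, $n\ge1$, are jointly measurable with respect to $\F_n$ and the Borel sets.
\end{Definition}

The value $c_n(x,x')=\infty$ means that $x'$ is unavailable from $x$ at date $n$. Thus $c_n$ incorporates the current decision set as well as the current costs and acceptance ratio.

The payoffs are {\em fixed} if $f_n=f$ for one nonrandom function $f$. They are {\em steady}, respectively {\em learned}, if there are random variables $\beta_n\ge0$ with $\sum\beta_n<\infty$ such that
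\[
\E_n\|f_{n+1}(x)-f_n(x)\|\le\beta_n,\qquad\mbox{respectively}\qquad\|\E_nf_{n+1}(x)-f_n(x)\|\le\beta_n,
\]
for every $n$ and every $\F_n$-measurable position $x$. Fixed payoffs are steady, and steady payoffs are learned. The typical learned payoff is the posterior mean of an unknown payoff, for which $\beta_n=0$.

A goal system is {\em regular} if in almost every scenario, for each $x\in X$ and $\eta>0$, there is $\delta>0$ such that $q(z,x)<\delta$ implies
\[
f_n(z)-f_n(x)+\eta\xi\in\Theta\quad\mbox{and}\quad c_n(z,x')\le c_n(x,x')+\eta\quad\mbox{for all }n\mbox{ and all }x'\ne x.
\]
The first requirement is lower semicontinuity, uniformly in $n$. The second holds, for example, if $c_n(x,x')=q_n(x,x')$ for $x'\in X_n\cup\{x\}$ and $c_n(x,x')=\infty$ otherwise. Here the $X_n$ are decision sets and the $q_n$ are quasimetrics with $q\le q_n\le Lq$ for a constant $L$.

\subsection{Worthwhile Processes and Traps}

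The {\em net advantage} of changing from $x$ to $x'$ at date $n$ is
\[
A_n(x,x'):=\varphi_n\big(f_n(x),f_n(x)-f_n(x')\big)-c_n(x,x').
\]
The change is {\em worthwhile} if $A_n(x,x')\ge0$. By \eqref{scal}, this means that $c_n(x,x')$ is finite and
\[
f_n(x')+c_n(x,x')\xi\le_nf_n(x).
\]
A {\em worthwhile process} is an adapted sequence $(x_n)_{n\ge0}$ with $A_n(x_{n-1},x_n)\ge0$ for all $n\ge1$. Staying is always allowed. The {\em total resistance} of the process is $\sum_nc_n(x_{n-1},x_n)$. When this sum is finite, the process has finite length and therefore converges.

\begin{Definition}{\bf(asymptotic traps).} In a given scenario, $x_*\in X$ is an {\sc asymptotic trap} if for every $\eta>0$ and all sufficiently large $n$ there is no $x'\in X$ with $c_n(x_*,x')<\infty$ and
\begin{equation}\label{trap}
f_n(x')+c_n(x_*,x')\xi\le_nf_n(x_*)-\eta\xi .
\end{equation}
\end{Definition}

\subsection{Three Degrees of Consistency over Time}

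A {\em weight process at $p$} is an adapted sequence $w_n\in B_n[p]$, $n\ge1$. Each condition below requires that {\em for every $p\in\R^m$ there be a weight process at $p$} with the stated property almost surely.\medskip

{\bf(W1)} The sequence $(w_n)$ converges.

{\bf(W2)} $V^0(w):=\sum_{n\ge1}\|\E_nw_{n+1}-w_n\|_*<\infty$.

{\bf(W3)} $V^1(w):=\sum_{n\ge1}\|w_{n+1}-w_n\|_*<\infty$.\medskip

Condition (W3) implies (W2) by (T1). Condition (W2) implies (W1), since a bounded process with summable drift converges \cite{rs}. A nonrandom structure that does not depend on the date satisfies all three with constant weights. None of the conditions requires the cones themselves to converge.

\section{Variational Principle and Convergence Criteria for Random Ordering Structures}

We start with two lemmas. The first is a stopping argument of the kind used in \cite{rs}. In its applications, $\tilde p_n$ and $p_n$ are the payoffs before and after the change made at date $n$.

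\begin{Lemma}{\bf(summability of weighted advantages).}\label{sum} Let $u_n\in\Delta$ and $p_n,\tilde p_n\in\R^m$ be adapted, with $\|p_n\|,\|\tilde p_n\|\le R$. Put $g_n:=\la u_n,\tilde p_n-p_n\ra$ and
\begin{align*}
b^0_n&:=R\,\|\E_nu_{n+1}-u_n\|_*+\E_n\|\tilde p_{n+1}-p_n\|,\\
b^1_n&:=R\,\E_n\|u_{n+1}-u_n\|_*+\|\E_n\tilde p_{n+1}-p_n\|.
\end{align*}
For $j\in\{0,1\}$ we have $\sum|g_n|<\infty$ a.s.\ on the event where $\sum b^j_n<\infty$ and $\sum g_n^-<\infty$.
\end{Lemma}
{\bf Proof.} Let $U_n:=\la u_n,p_n\ra\in[-R,R]$. Then
\begin{align*}
U_{n+1}+g_{n+1}-U_n&=\la u_{n+1}-u_n,p_n\ra+\la u_{n+1},\tilde p_{n+1}-p_n\ra\\
&=\la u_{n+1}-u_n,\tilde p_{n+1}\ra+\la u_n,\tilde p_{n+1}-p_n\ra .
\end{align*}
Use the first expression for $j=0$ and the second for $j=1$. With $b_n:=b_n^j+\E_ng_{n+1}^-$ we get
\begin{equation}\label{super}
\E_n\big[U_{n+1}+g_{n+1}^+\big]\le U_n+b_n .
\end{equation}
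For an integer $L$, let $\tau_L:=\inf\{n\mid b_1+\cdots+b_n>L\}$. Multiply \eqref{super} by the $\F_n$-measurable indicator of $\{n<\tau_L\}$, take expectations and sum. This gives $\E\sum_{1\le n<\tau_L}g^+_{n+1}\le2R+L$. Hence $\sum g_n^+<\infty$ on $\bigcup_L\{\tau_L=\infty\}=\{\sum b_n<\infty\}$. By (T1), this event contains the one in the statement.\h

\begin{Lemma}{\bf(limits that are traps).}\label{limit} Consider a regular goal system and a scenario in which the regularity condition holds. If $x_n\to x_*$ and
\begin{equation}\label{sigma}
\sigma_n:=\sup_{x'\in X}A_n(x_{n-1},x')
\end{equation}
tends to zero, then $x_*$ is an asymptotic trap.
\end{Lemma}
{\bf Proof.} Fix $\eta>0$, and suppose that $x'$ satisfies \eqref{trap} at date $n$. Then $x'\ne x_*$, because $-\xi$ belongs to none of the cones. Put $p:=f_n(x_{n-1})$ and $p_*:=f_n(x_*)-\eta\xi$. If $n$ is large, independently of $x'$, regularity gives
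\[
p-p_*\in\tfrac23\eta\xi+\Theta\quad\mbox{and}\quad c_n(x_{n-1},x')\le c_n(x_*,x')+\tfrac13\eta.
\]
By \eqref{scal}, \eqref{mono} and \eqref{trap},
\[
\varphi_n\big(p,p-f_n(x')\big)\ge\varphi_n\big(p_*,p_*-f_n(x')\big)+\tfrac23\eta\ge c_n(x_*,x')+\tfrac23\eta .
\]
Thus $\sigma_n\ge\eta/3$, which is possible for only finitely many $n$.\h

The process in the following principle uses a satisficing threshold. The agent declines advantages that are small compared with the current fluctuation of the weights, and the threshold tends to zero.

\begin{Theorem}{\bf(variational principle under changing preferences).}\label{VP} Under {\bf(H1)}--{\bf(H3)} the following are equivalent.
\begin{itemize}
\item[\bf(a)] Condition {\bf(W1)} holds.
\item[\bf(b)] For every $p$, almost surely there is $w\in\Delta$ with ${\rm dist}(w,B_n[p])\to0$.
\item[\bf(c)] In every regular goal system with learned payoffs and from every $x_0\in X$, some worthwhile process a.s.\ has finite total resistance and converges to an asymptotic trap $x_*$.
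\item[\bf(d)] In every goal system with learned payoffs and $\inf_{x\ne x'}q(x,x')>0$, every worthwhile process a.s.\ makes only finitely many changes.
\item[\bf(e)] Every goal system with finite $X$, fixed payoffs and $c_n=q$ the discrete metric has a.s.\ an asymptotic trap.
\end{itemize}
Suppose that these hold and that the payoffs in {\bf(c)} are fixed. Let $w$ be the limit of a weight process at $R\xi$, and let $\eta>0$. Then the process can be chosen so that
\begin{equation}\label{ek}
\la w,f(x_*)\ra+q(x_0,x_*)\le\la w,f(x_0)\ra+\zeta,\quad\mbox{where }\ \zeta\ge0\ \mbox{ and }\ \E\zeta\le\eta .
\end{equation}
\end{Theorem}
{\bf Proof.} Assume (a), fix a goal system with learned payoffs, and let $w_n\to w$ be a weight process at $R\xi$. By \eqref{mono} we have $w_n\in B_n[f_n(x)]$ for all $x$. Therefore
\begin{equation}\label{dom}
\la w_n,f_n(x)-f_n(x')\ra\ge c_n(x,x')+A_n(x,x')\quad\mbox{whenever }c_n(x,x')<\infty .
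\end{equation}
Choose nonrandom dates $n_1<n_2<\cdots$ with $\E\|w_{n_i}-w\|_*\le2^{-i}\eta/(4R)$. Put $u_n:=w_n$ for $n<n_1$, and $u_n:=w_{n_i}$ for $n_i\le n<n_{i+1}$. This sequence is adapted and tends to $w$. Moreover,
\[
e_n:=2R\|u_n-w_n\|_*\to0,\quad\mbox{and}\quad\zeta:=2R\sum_{n\ge n_1}\|u_{n+1}-u_n\|_*\ \mbox{ satisfies }\ \E\zeta\le\eta .
\]
Given an adapted sequence $(x_n)$, we apply Lemma~\ref{sum} with $\tilde p_n=f_n(x_{n-1})$ and $p_n=f_n(x_n)$. We have $\sum b_n^1<\infty$ by (T1) and because the payoffs are learned.\smallskip

$\bullet$ {\em (a) implies (d).} Let $q_0>0$ be the infimum in (d). Along a worthwhile process, $g_n=0$ at each stay, and \eqref{dom} gives $g_n\ge q_0-e_n$ at each change. Hence $g_n^-=0$ eventually, and Lemma~\ref{sum} gives $g_n\to0$. So the changes are finitely many.\smallskip

$\bullet$ {\em (a) implies (c).} Put $x_n:=x_0$ for $n<n_1$. For $n\ge n_1$, consider $\sigma_n\in[0,2R]$ from \eqref{sigma}. If $\sigma_n\le2e_n$, put $x_n:=x_{n-1}$. Otherwise choose $x_n$ with $A_n(x_{n-1},x_n)>\sigma_n/2$. By (T4) this can be done $\F_n$-measurably, and the resulting process is worthwhile. In both cases \eqref{dom} yields
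\[
g_n\ge c_n(x_{n-1},x_n)+(\sigma_n/2-e_n)^+\quad\mbox{for }n\ge n_1 .
\]
By Lemma~\ref{sum}, the total resistance is finite and $\sigma_n\to0$. So the process converges to some $x_*$, which is an asymptotic trap by Lemma~\ref{limit}.

For fixed payoffs, summation by parts gives, for $N\ge n_1$,
\[
q(x_0,x_N)\le\sum_{n=n_1}^Ng_n=\la u_N,f(x_0)-f(x_N)\ra-\sum_{n=n_1}^{N-1}\la u_{n+1}-u_n,f(x_0)-f(x_n)\ra .
\]
The last sum is at most $\zeta$ in absolute value. Regularity gives $\liminf_N\la u_N,f(x_N)\ra\ge\la w,f(x_*)\ra$. Since $q(x_0,x_*)\le q(x_0,x_N)+q(x_N,x_*)$, we obtain \eqref{ek}.\smallskip

$\bullet$ {\em (c) implies (e)}, because the systems in (e) are regular.\smallskip

$\bullet$ {\em Each of (d) and (e) implies (b).} We use a separation argument familiar from the theory of common priors \cite{sam}. Suppose that (b) fails at $p$, and fix a scenario in which no suitable $w$ exists. By the Blaschke selection theorem, each $w\in\Delta$ lies outside some Hausdorff limit of a subsequence of $(B_n[p])$. By compactness, finitely many such limits $B^1,\ldots,B^r$ have empty intersection, and necessarily $r\ge2$. Separating $B^1\times\cdots\times B^r$ from the diagonal of $(\R^m)^r$, we find vectors $v_i$ with
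\[
\sum_{i=1}^rv_i=0\quad\mbox{and}\quad\sum_{i=1}^r\min_{w\in B^i}\la w,v_i\ra>0 .
\]
By adding to the $v_i$ multiples of $\xi$ with zero sum, we make every minimum positive. After rescaling and a small perturbation that preserves the zero sum, the $v_i$ are rational and every minimum exceeds $2$. Consequently,
\begin{equation}\label{io}
\mbox{for each }i,\quad\varphi_n(p,v_i)\ge2\ \mbox{ for infinitely many }n.
\end{equation}
There are countably many rational tuples, so one nonrandom tuple with zero sum satisfies \eqref{io} with positive probability.

Let $X=\mathbb Z/r\mathbb Z$, with $c_n=q$ the discrete metric. Choose $f$ with $f(i)-f(i+1)=v_i$, and add a large multiple of $\xi$ so that $f(i)\in p+\xi+\Theta$ for all $i$. At the dates in \eqref{io}, relations \eqref{scal} and \eqref{mono} give $f(i+1)+\xi\le_nf(i)-\xi$. Hence no position is an asymptotic trap on the event \eqref{io}, and (e) fails. The process that moves from $i$ to $i+1$ whenever $\varphi_n(p,v_i)\ge2$, and stays otherwise, is worthwhile. It never stops on that event, so (d) fails too.\smallskip

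$\bullet$ {\em (b) implies (a).} The function $w\mapsto\limsup_n{\rm dist}(w,B_n[p])$ is Lipschitz in $w$ and measurable in the scenario. By (T4) it has a measurable zero $w\in\Delta$. Let $w_n$ be the Euclidean projection of $\E_nw$ onto $B_n[p]$. Since $\E_nw\to w$, also $w_n\to w$.\h

To read \eqref{ek} in Ekeland's notation, apply the theorem with $(\varepsilon/\lambda)q$ in place of $q$. In the scenarios where $x_0$ is an $\varepsilon$-minimizer of $\la w,f\ra$, we get $q(x_0,x_*)\le\lambda(1+\zeta/\varepsilon)$. For Lipschitz payoffs, the tolerance in \eqref{trap} can be exchanged for a small increase of the resistance.

\begin{Corollary}{\bf(permanent traps).} Suppose that the cones do not depend on $p$, that $c_n=q$, and that the payoffs are fixed with $\|f(x)-f(x')\|\le Lq(x,x')$. Let $x_*$ be an asymptotic trap, and let $\eta>0$. Then for all large $n$,
\[
f(x')+(1+\eta)q(x_*,x')\xi\not\le_nf(x_*)\quad\mbox{for all }x'\ne x_* .
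\]
\end{Corollary}
{\bf Proof.} Otherwise there are violating points $x'_n$ along a subsequence on which the weight sets $B_n$ converge to some $B$. Let $\varphi(v):=\min_{w\in B}\la w,v\ra$. The trap property gives $\varphi(f(x_*)-f(x'))\le q(x_*,x')$ for all $x'$. Along the subsequence, $\varphi_n(v)\le\varphi(v)+o(1)\|v\|$ uniformly in $v$. Hence $(1+\eta)q(x_*,x_n')\le(1+o(1)L)q(x_*,x_n')$, a contradiction.\h

We now ask when {\em every} worthwhile process converges. The main step is a theorem of the alternative that involves only the weight sets.

Fix $p$, and abbreviate $B_n:=B_n[p]$ and $\varphi_n:=\varphi_n(p,\cdot)$. For $j\in\{0,1\}$, a {\em plan of type $j$} is a sequence $\pi=(\pi_n)_{n\ge0}$ in which $\pi_n$ is $\F_{n+j}$-measurable, $\|\pi_n\|\le1$, and
\[
d_n(\pi):=\varphi_n(\pi_{n-1}-\E_n\pi_n)\ge0\quad\mbox{for all }n\ge1 .
\]
Its {\em total advantage} is $G(\pi):=\sum_{n\ge1}d_n(\pi)$. One may think of $\pi_n$ as the payoff of the position taken at date $n$. It is known at once if $j=0$, and one date later if $j=1$. Note that in both cases
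\[
V^j(w)=\sum_{n\ge1}\|\E_{n+j}w_{n+1}-w_n\|_* .
\]

\begin{Theorem}{\bf(unlimited advantages or consistent weights).}\label{alt} For each $p$ and each $j\in\{0,1\}$ there are a plan $\pi^*$ of type $j$ and a weight process $w$ at $p$ such that, in almost every scenario, exactly one of the following holds:
\[
G(\pi^*)=\infty\qquad\mbox{or}\qquad V^j(w)<\infty .
\]
\end{Theorem}
{\bf Proof.} The two events are a.s.\ disjoint for any plan $\pi$ of type $j$ and any weight process. Indeed, apply Lemma~\ref{sum} with $u_n=w_n$, $\tilde p_n=\pi_{n-1}$ and $p_n=\E_n\pi_n$. Then $g_n\ge d_n(\pi)\ge0$, and the second term of $b_n^j$ vanishes. The first term is summable where $V^j(w)<\infty$, by (T1) in the case $j=1$. It remains to find a pair for which the two events cover $S$. All plans below are of type $j$.\smallskip

{\em Step~1: a maximal plan.} A countable convex combination of plans is a plan, and
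\begin{equation}\label{conc}
G\Big(\sum_k\alpha_k\pi^k\Big)\ge\sum_k\alpha_kG(\pi^k),
\end{equation}
because $\varphi_n$ is a minimum of linear functions. Take plans $\pi^k$, $k\ge1$, along which $\PP(G(\pi)=\infty)$ tends to its supremum. By \eqref{conc}, the plan $\pi^*:=\sum2^{-k}\pi^k$ attains this supremum. Put $S_0:=\{G(\pi^*)<\infty\}$. Every plan $\pi$ satisfies $G(\pi)<\infty$ a.s.\ on $S_0$, since otherwise $(\pi+\pi^*)/2$ would exceed the supremum. Furthermore,
\[
\sup_\pi\PP\big(S_0\cap\{G(\pi)>t\}\big)\to0\quad\mbox{as }t\to\infty .
\]
If not, there are $\epsilon>0$ and plans $\hat\pi^k$ with $\PP(S_0\cap\{G(\hat\pi^k)>4^k\})\ge\epsilon$. Then $\hat\pi:=\sum2^{-k}\hat\pi^k$ satisfies $\PP(S_0\cap\{G(\hat\pi)>2^k\})\ge\epsilon$ for all $k$, which is impossible.

Consider the bounded random variables lying between $0$ and $1_{S_0}G(\pi)$ for some plan $\pi$. They form a convex set by \eqref{conc}, so (T2) applies. Multiplying the resulting density by $1_{S_0}$, we get a bounded $Z\ge0$ with $\{Z>0\}=S_0$. Put $Z_n:=\E_nZ$. By monotone convergence, there is a constant $M$ such that
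\begin{equation}\label{M}
\E\sum_{n\ge1}Z_nd_n(\pi)=\E[Z\,G(\pi)]\le M\quad\mbox{for every plan }\pi,
\end{equation}
with the convention $0\cdot\infty=0$.\smallskip

{\em Step~2: duality over a finite horizon.} The random sets $Y_n:=\{zw\mid z\ge Z_n,\ w\in B_n\}$ are closed and convex. Fix $N$. Let $\mathcal Y$ be the set of adapted integrable sequences with $y_n\in Y_n$ for $1\le n\le N$, and with $y_n=0$ for $n=0$ and $n>N$. This set is nonempty and convex. We claim that
\begin{equation}\label{rho}
\rho:=\inf_{y\in\mathcal Y}\ \sum_{n=0}^N\E\|\E_{n+j}y_{n+1}-y_n\|_*\le M .
\end{equation}
The number $\rho$ is the distance from the origin to a convex set in the $\ell^1$-sum of the spaces $L^1(\F_{n+j};\R^m)$, $0\le n\le N$. By the Hahn--Banach theorem, there are $\F_{n+j}$-measurable $\pi_n$ with $\|\pi_n\|\le1$ such that, for all $y\in\mathcal Y$,
\[
\rho\le\sum_{n=0}^N\E\la\E_{n+j}y_{n+1}-y_n,\pi_n\ra=\sum_{n=1}^N\E\la y_n,\pi_{n-1}-\E_n\pi_n\ra .
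\]
Take $y_n=z_nw_n$, where $w_n$ is an $\F_n$-measurable minimizer of $\la\cdot,\pi_{n-1}-\E_n\pi_n\ra$ over $B_n$. We get
\[
\rho\le\sum_{n=1}^N\E[z_nd_n(\pi)]\quad\mbox{for all adapted integrable }z_n\ge Z_n .
\]
Since $z_n$ can be made arbitrarily large on $\{d_n(\pi)<0\}$, this event is null. Set $\pi_n:=\pi_N$ for $n>N$, so that $d_n(\pi)=0$ for $n>N$. Then $\pi$ is a plan. The choice $z_n=Z_n$ together with \eqref{M} proves \eqref{rho}.\smallskip

{\em Step~3: the infinite horizon.} For each $N$ choose $y^N\in\mathcal Y$ for which the sum in \eqref{rho} is at most $M+1$. Put
\[
s_n^N:=\E_n\sum_{k\ge n}\|\E_{k+j}y^N_{k+1}-y^N_k\|_* .
\]
Since $y_n^N=-\E_n\sum_{k\ge n}(\E_{k+j}y^N_{k+1}-y^N_k)$, we have $\|y^N_n\|_*\le s^N_n$. Also $\E s_n^N\le M+1$. By (T3) and a diagonal argument, there is a subsequence of horizons along which the Ces\`aro means of $(y_n^N,s_n^N)$ converge a.s.\ for every $n\ge1$. The limits satisfy $y_n\in Y_n$, $\|y_n\|_*\le s_n$ and $\E s_n\le M+1$. With $h_n:=y_{n+1}-y_n$, we claim that
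\begin{equation}\label{qm}
\E\sum_{n\ge1}\|\E_{n+j}h_n\|_*\le M+1 .
\end{equation}
For $j=1$ this follows from convexity and Fatou's lemma.

Let $j=0$ and $\|v\|\le1$. By the definition of $s_n^N$, the sequence $s^N_n+\la y^N_n,v\ra$ is a nonnegative supermartingale in $n$. This property passes to averages and, by the conditional Fatou lemma, to a.s.\ limits. Hence $\la\E_nh_n,v\ra\le s_n-\E_ns_{n+1}$. Letting $v$ range over a countable dense subset of the unit ball, we get $\|\E_nh_n\|_*\le s_n-\E_ns_{n+1}$. Summation gives \eqref{qm}. The choice $v=0$ shows that $(s_n)$ is a nonnegative supermartingale, so in this case we also have $\sup_n|y_n|<\infty$ a.s.\smallskip

{\em Step~4: normalization.} Write $y_n=z_nw_n$, where $z_n:=\la y_n,\xi\ra\ge Z_n$ and $w$ is a weight process. On $\{z_n=0\}$ we take for $w_n$ any $\F_n$-measurable selection of $B_n$. Since $Z_n\to Z$, we have $\liminf z_n>0$ on $S_0$. A direct computation gives
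\begin{equation}\label{id}
z_n(w_{n+1}-w_n)=h_n-\la h_n,\xi\ra w_{n+1},\qquad\mbox{so}\qquad z_n\|w_{n+1}-w_n\|_*\le2\|h_n\|_* .
\end{equation}
For $j=1$, relations \eqref{qm} and \eqref{id} show that $V^1(w)<\infty$ on $S_0$, as required.

Let $j=0$. Substitute $w_{n+1}=w_n+(w_{n+1}-w_n)$ on the right of the identity in \eqref{id}, and apply $\E_n$. On $\{z_n>0\}$ we have $\|w_{n+1}-w_n\|_*\le2\min\{1,\|h_n\|_*/z_n\}$, and so
\begin{equation}\label{drift}
z_n\|\E_nw_{n+1}-w_n\|_*\le2\|\E_nh_n\|_*+2\max\{1,z_n^{-1}\}\,\E_n\min\{\|h_n\|_*,\|h_n\|_*^2\}.
\end{equation}
To sum the last factor, consider $\psi(y):=\sqrt{1+|y|^2}$ and
\[
r_n:=\psi(y_{n+1})-\psi(y_n)-\la\nabla\psi(y_n),h_n\ra\ge0 .
\]
Since $|\nabla\psi|\le1$, we have $\E\sum r_n\le\sup_n\E\psi(y_n)+\E\sum|\E_nh_n|<\infty$. Thus $\sum\E_nr_n<\infty$ a.s. The Hessian of $\psi$ is positive definite. So for each $L$ there is $\kappa_L>0$ such that
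\[
r_n\ge\kappa_L\min\{|h_n|,|h_n|^2\}\quad\mbox{on }\{|y_n|\le L\}.
\]
This follows from Taylor's formula when $|h_n|\le1$, and then from convexity when $|h_n|>1$. Because $\sup|y_n|<\infty$, the last factor in \eqref{drift} is a.s.\ summable. Together with \eqref{qm}, this gives $V^0(w)<\infty$ on $S_0$.\h

We now return to goal systems. A {\em pain function} is a continuous increasing function $D\colon[0,\infty)\to[0,\infty)$ with $D(0)=0$.

\begin{Theorem}{\bf(convergence of all worthwhile processes).}\label{habit} Assume {\bf(H1)}--{\bf(H3)}.
\begin{itemize}
\item[\bf(i)] Every worthwhile process in every goal system with steady payoffs converges a.s.\ if and only if {\bf(W2)} holds. The same is true with fixed payoffs in place of steady ones.
\item[\bf(ii)] Every worthwhile process in every goal system with learned payoffs converges a.s.\ if and only if {\bf(W3)} holds.
\item[\bf(iii)] When the condition in {\bf(i)} or {\bf(ii)} holds, the corresponding processes have a.s.\ finite total resistance. If also the system is regular and $A_n(x_{n-1},x_n)\ge\theta\sigma_n$ for all $n$, with a constant $\theta>0$ and $\sigma_n$ from \eqref{sigma}, then the limit is a.s.\ an asymptotic trap.
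\item[\bf(iv)] Let $D$ be any pain function, $X=[0,\infty)$ and $c_n(x,x')=D(|x-x'|)$. If {\bf(W2)} fails, there are a bounded continuous fixed payoff and a worthwhile process with $\PP(x_n\to\infty)>0$. If {\bf(W3)} fails, the same holds with uniformly bounded continuous learned payoffs for which $\beta_n=0$.
\end{itemize}
\end{Theorem}
{\bf Proof.} Let $j=0$ in the case of steady payoffs and (W2), and let $j=1$ in the case of learned payoffs and (W3).

Suppose first that the condition holds, and take a weight process $w$ at $R\xi$ with $V^j(w)<\infty$. Given a worthwhile process, apply Lemma~\ref{sum} with $u_n=w_n$, $\tilde p_n=f_n(x_{n-1})$ and $p_n=f_n(x_n)$. Then $\sum b_n^j<\infty$, by (T1) if $j=1$. As in \eqref{dom},
\[
g_n\ge c_n(x_{n-1},x_n)+A_n(x_{n-1},x_n),
\]
and both terms on the right are nonnegative. So both are summable. This proves the sufficiency in (i) and (ii) and, with Lemma~\ref{limit}, assertion (iii).

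The necessity follows from (iv) with $D(t)=t$, so it remains to prove (iv). Suppose that the condition fails at $p$. By Theorem~\ref{alt}, there is a plan $\pi$ of type $j$ with $\alpha:=\PP(G(\pi)=\infty)>0$. We realize it on the half-line.\smallskip

$\bullet$ {\em Saving small advantages.} Put
\[
t_n:=\sum_{i=1}^n\min\{d_i(\pi),1\},\qquad k_n:=\lfloor t_n\rfloor,\qquad\pi'_n:=\pi_n+(t_n-k_n+2^{-n})\xi .
\]
Then $k_n-k_{n-1}\in\{0,1\}$, $\|\pi_n'\|\le3$, and
\begin{equation}\label{save}
\varphi_n(p,\pi'_{n-1}-\E_n\pi'_n)\ge k_n-k_{n-1}+2^{-n}.
\end{equation}
Since $t_n\to\infty$ on $\{G(\pi)=\infty\}$, we can choose nonrandom integers $1\le N_0<N_1<\cdots$ with $\PP(G(\pi)=\infty,\ t_{N_k}<k+1)\le2^{-k-2}\alpha$. The event
\[
H:=\{t_{N_k}\ge k+1\mbox{ for all }k\ge0\}
\]
has probability at least $\alpha/2$. On $H$ we have $k_n\to\infty$, and $n<N_{k_n}$ for all $n$.\smallskip

$\bullet$ {\em The payoffs.} Choose $\ell>0$ with $D(2\ell)\le1$, and $\delta_k\in(0,\ell)$ with $D(\delta_k)\le2^{-N_k-1}$. Put $\bar p:=p+3\xi$. We place finitely many distinct {\em nodes} in each interval $[k\ell,k\ell+\delta_k]$, $k\ge0$, as follows.

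If $j=0$, let $I_n$ be a finite $2^{-n-3}$-net in the ball $\{\|v\|\le3\}$. Take a node $x^{k,n,v}$ for each $0\le n<N_k$ and $v\in I_n$, and put $f(x^{k,n,v}):=\bar p+v$.

If $j=1$, take a node $x^{k,n}$ for each $0\le n<N_k$. Put $f_i(x^{k,n}):=\bar p+\E_i\pi_n'$ for all dates $i$, using versions of $\E_i\pi'_n$ with norm at most $3$.

The set of nodes is nonrandom and locally finite. Extend the payoffs affinely between consecutive nodes, and as constants to the left of the first node. They are continuous and uniformly bounded, with values in $p+\Theta$. For $j=1$ the values at the nodes are martingales and the interpolation coefficients are nonrandom functions of $x$. Hence $\E_nf_{n+1}(x)=f_n(x)$ for every $\F_n$-measurable $x$.\smallskip

$\bullet$ {\em The process.} Let $\tau:=\inf\{n\mid n\ge N_{k_n}\}\ge1$. For $n<\tau$, put $x_n:=x^{k_n,n}$ if $j=1$. If $j=0$, put $x_n:=x^{k_n,n,v_n}$, where $v_n$ is the first point of $I_n$ within $2^{-n-3}$ of $\pi'_n$. For $n\ge\tau$, put $x_n:=x_{n-1}$. This sequence is adapted, and it tends to infinity on $H$.

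Let $1\le n<\tau$. The vector $f_n(x_{n-1})-f_n(x_n)$ is within $2^{-n-1}$ of $\pi'_{n-1}-\E_n\pi'_n$, and equals it if $j=1$. By \eqref{mono} and \eqref{save},
\[
\varphi_n\big(f_n(x_{n-1}),f_n(x_{n-1})-f_n(x_n)\big)\ge k_n-k_{n-1}+2^{-n-1}.
\]
If $k_n=k_{n-1}$, the resistance is at most $D(\delta_{k_n})\le2^{-n-1}$. Otherwise it is at most $D(2\ell)\le1$. So every change is worthwhile.\h

Finally, we compare learning with foresight. An agent has {\em perfect foresight} if the filtration is replaced by $\F_n=\F$ for all $n\ge1$, while the cones are unchanged.

\begin{Corollary}{\bf(learning and foresight).}\label{foresight} Under {\bf(H1)}--{\bf(H3)} the following are equivalent.
\begin{itemize}
\item[\bf(a)] All worthwhile processes converge a.s.\ in all goal systems with learned payoffs.
\item[\bf(b)] For an agent with perfect foresight, all worthwhile processes converge a.s.\ in all goal systems with fixed payoffs.
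\item[\bf(c)] For every $p$ and almost every scenario, there is a sequence $v_n\in B_n[p]$ with $\sum|v_{n+1}-v_n|<\infty$. No measurability of $v_n$ is required.
\end{itemize}
\end{Corollary}
{\bf Proof.} By Theorem~\ref{habit}(ii), assertion (a) says that the sequence in (c) exists and can be chosen adapted. By Theorem~\ref{habit}(i) for the larger filtration, (b) says that it exists and can be chosen $\F$-measurable. So (a) implies (b), and (b) implies (c).

Assume (c) and fix $p$. Let $C_n$ be the convex hull of the closed dyadic cubes of side $2^{-n}$ that meet $B_n[p]$. This set is $\F_n$-measurable and takes finitely many values. It contains $B_n[p]$, and each of its points is within $\sqrt m\,2^{-n}$ of $B_n[p]$. Let $u_n\in C_n$ be given by (T5). As a function of the finitely valued sets $C_1,\ldots,C_n$, the point $u_n$ is $\F_n$-measurable. Since $v_n\in C_n$, the estimate in (T5) gives $\sum|u_{n+1}-u_n|<\infty$ a.s. The projections of $u_n$ onto $B_n[p]$ then form a weight process of finite variation. Thus (W3) holds, and (a) follows.\h

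\section{Applications to Goal Systems in Psychology}

\subsection{What the Criteria Say about Habits}

{\bf(A) Recurrent contexts.} Suppose that the context $i_n$ is an irreducible recurrent Markov chain on a countable set, and that $B_n[p]=B^{i_n}[p]$. Every context returns infinitely often, so the limit of a weight process lies in every $B^i[p]$. Conversely, a common weight is a constant weight process. Hence (W1), (W2) and (W3) are each equivalent to
\[
\bigcap_iB^i[p]\ne\emptyset\quad\mbox{for all }p.
\]
If this fails, Theorem~\ref{VP} gives a finite goal system that, with positive probability, has no asymptotic trap. In a recurrent world, what must stay fixed is a weighting of the goals that every context accepts.\\[1ex]
{\bf(B) Reinforced attention.} Let $m\ge2$, $\Theta=\R^m_+$, $\xi=(1,\ldots,1)$ and $K_n=\{v\mid\la w_n,v\ra\ge0\}$. Then $(w_n)$ is the only weight process. Starting from equal weights $w_0$, the agent attends at date $n$ to a goal $i_n$ drawn with the probabilities $w_{n-1}$, and that goal gains importance:
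\[
w_n=w_{n-1}+\frac{{\bf e}_{i_n}-w_{n-1}}{m+n},
\]
where ${\bf e}_i$ is the $i$th unit vector. This is P\'olya's urn. The weights form a martingale, so (W2) holds. Their limit is uniformly distributed on the simplex and is a.s.\ not a vertex. Hence $\|w_n-w_{n-1}\|_*$ is of exact order $1/n$, and (W3) fails.

By Theorem~\ref{habit}, reinforcement with fixed payoffs makes every worthwhile process converge. So does learning of payoffs under constant weights. When both operate together, there are a goal system and a worthwhile process that escapes to infinity with positive probability.\\[1ex]
{\bf(C) Organizations.} Suppose that members with adapted weights $w_n^1,\ldots,w_n^r\in\Delta$ must all accept a change. Then $B_n$ is the convex hull of their weights. By Theorem~\ref{habit}(i), the group always settles under steady payoffs exactly when some adapted convex combination of the members' weights has summable drift. One member with this property is enough, however erratic the others are.

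\subsection{When the Speed of Adaptation Matters}

In adaptation level theory \cite{hel}, current standards are averages of past stimuli. Consider two goals, with the cones of paragraph (B) and the weights
\[
w_n=\Big(\frac{1+\theta_n}2,\frac{1-\theta_n}2\Big),\qquad\theta_n=(1-\gamma_n)\theta_{n-1}+\gamma_n\epsilon_n,\qquad\gamma_n=n^{-a},\qquad\theta_0=0 .
\]
Here $a\ge0$, and the stimuli $\epsilon_n$ are independent fair signs that generate the filtration. A smaller $a$ gives more importance to recent stimuli.

\begin{Proposition}{\bf(three thresholds).} In this model, {\bf(W1)} holds if and only if $a>0$, {\bf(W2)} holds if and only if $a>2/3$, and {\bf(W3)} holds if and only if $a>1$.
\end{Proposition}
{\bf Proof.} We have $|\theta_n|\le1$ and
\[
\|w_{n+1}-w_n\|_*=\gamma_{n+1}|\epsilon_{n+1}-\theta_n|,\qquad\|\E_nw_{n+1}-w_n\|_*=\gamma_{n+1}|\theta_n| .
\]
For $a>1$ all three conditions hold. For $a=0$ all three fail, since $\theta_n=\epsilon_n$.

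Let $0<a\le1$ and $\nu_n:=(\E\theta_n^2)^{1/2}$. Then $\nu_1=1$ and $\nu_n^2=(1-\gamma_n)^2\nu_{n-1}^2+\gamma_n^2$. Induction gives
\[
\gamma_n/2\le\nu_n^2\le\gamma_n .
\]
The lower bound uses $\gamma_{n-1}\ge\gamma_n$. The upper bound uses $(1-\gamma_n)\gamma_{n-1}\le\gamma_n$, which is the inequality $n^a-(n-1)^a\le1$.

Since $\theta_n$ is a weighted sum of independent signs, Hoeffding's inequality gives $\PP(|\theta_n|>t)\le2e^{-t^2/(2\gamma_n)}$. Hence $\theta_n\to0$ a.s. So (W1) holds, and (W3) fails because $\sum\gamma_n=\infty$.

Put $U_N:=\sum_{n\le N}\gamma_{n+1}|\theta_n|$ and $\mu_N:=\sum_{n\le N}\gamma_{n+1}\nu_n$. The terms of $\mu_N$ are of exact order $n^{-3a/2}$. If $a>2/3$, then $\E U_N\le\mu_N$ is bounded, and (W2) holds. Let $a\le2/3$, so that $\mu_N\to\infty$. From $\E\theta_n^4\le3\nu_n^4$ and H\"older's inequality we get $\E|\theta_n|\ge\nu_n/\sqrt3$. Thus $\E U_N\ge\mu_N/\sqrt3$, while $\E U_N^2\le\mu_N^2$. The Paley--Zygmund inequality gives $\PP(U_N\ge\E U_N/2)\ge1/12$. Therefore $\PP(V^0(w)=\infty)\ge1/12$, and (W2) fails.\h

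{\bf Comments.} For $0<a\le2/3$ the preferences converge, and a suitably patient agent reaches a trap in every regular system with learned payoffs. Yet an agent who acts on arbitrarily small advantages may move forever, even with fixed payoffs. For $2/3<a\le1$ this cannot happen with steady payoffs, but it can with learned ones. By Theorem~\ref{habit}(iv), no continuous pain function removes these failures. A positive minimal cost of change removes them whenever $a>0$, by Theorem~\ref{VP}(d).

\section{Conclusion}

Under (H1)--(H3) and for bounded payoffs, the stability of all goal systems is governed by selections from the dual cones. Convergent weights characterize the reachability of asymptotic traps in regular systems. Weights with summable drift characterize the convergence of all worthwhile processes under steady payoffs, and weights of finite variation do so under learning or foresight. We have not treated infinitely many goals; finite dimension is used in the compactness arguments, in Step~4 of Theorem~\ref{alt} and in (T5). We also do not know the exact criterion for an agent who always takes the best available change, with a fixed decision set and fixed costs. For steady payoffs, Theorem~\ref{habit} shows that (W2) is sufficient in that case.

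\section{Appendix. Results Quoted in the Proofs}

{\bf(T1) L\'evy's conditional Borel--Cantelli lemma} \cite[Chapter~VII]{doob}. If $(Y_n)$ is adapted, nonnegative and uniformly bounded, then the events $\{\sum Y_n<\infty\}$ and $\{\sum\E_nY_{n+1}<\infty\}$ coincide a.s.\\[1ex]
{\bf(T2) Yan's theorem} \cite{yan}. Let $\mathcal C$ be a convex set of nonnegative integrable random variables that contains $0$. Suppose that $\sup_{Y\in\mathcal C}\PP(Y>t)\to0$ as $t\to\infty$. Then there is a bounded random variable $Z>0$ with $\sup_{Y\in\mathcal C}\E[ZY]<\infty$.\\[1ex]
{\bf(T3) Koml\'os's theorem} \cite{kom}. For every sequence bounded in $L^1$ there are a subsequence and an integrable $Y$ such that the Ces\`aro means of every further subsequence converge a.s.\ to $Y$.\\[1ex]
{\bf(T4) Measurable projection and selection} \cite[Chapter~III]{cv}. Let $(S,\mathcal G,\PP)$ be a complete probability space, let $X$ be a standard Borel space, and let $\Gamma\in\mathcal G\otimes\mathcal B(X)$. Then the projection of $\Gamma$ onto $S$ belongs to $\mathcal G$, and on this projection there is a $\mathcal G$-measurable mapping whose graph lies in $\Gamma$. By (H3), this also supplies the $\F_n$-measurable selections, minimizers and nearest points of $B_n[p]$ used above.\\[1ex]
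{\bf(T5) Chasing convex bodies} \cite{blls,aggt,sel}. For every $m$ there are a constant $\kappa_m$ and a rule that assigns to each finite sequence $C_1,\ldots,C_n$ of nonempty compact convex subsets of $\R^m$ a point $u_n=u(C_1,\ldots,C_n)\in C_n$, with the following property. With $u_0=v_0=0$,
\[
\sum_{n=1}^N|u_n-u_{n-1}|\le\kappa_m\sum_{n=1}^N|v_n-v_{n-1}|\quad\mbox{for all }N\mbox{ and all choices }v_n\in C_n .
\]

\end{document}
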